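# BEYOND ONE JACOBIAN: EXACT STABILITY EDGES ALONG MUON TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent contracts perturbations when every batch Hessian satisfies $0\prec\alpha\mathbf H\prec2\mathbf I$, however quickly the Hessian changes. For practical Muon, two such edges are known for a single Jacobian, but perturbations during training follow a product of different Jacobians. We determine the exact worst-case edges for these products. They depend on the *drift* of $\alpha\mathbf R\mathbf H$, its change per update relative to its distance from the edges, where $\mathbf R$ is the derivative of Muon's matrix map. With a constant Hessian, both one-step edges remain valid if and only if the drift is at most an explicit threshold. Without weight decay, the threshold for momentum $\beta$ is $(1-\beta^2)/(2\beta^2)$. Above it, we give the new upper edge in closed form. We also obtain edges for prescribed growth and decay rates, and the worst growth rate on any interval. The bounds are independent of dimension and allow noncommuting derivatives that are not self-adjoint. Five-step Muon with weight decay attains the boundary on strongly convex quadratic batches. A changing Hessian adds a term linear in its variation to the growth exponent, and this order is optimal.

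## 1 INTRODUCTION

One step of gradient descent multiplies a perturbation by $\mathbf I-\alpha\mathbf H_t$. This matrix is symmetric, so bounds on its eigenvalues also bound a product of many steps. The threshold behind the Edge of Stability (Cohen et al., 2021) therefore applies along a whole trajectory.

Momentum breaks this argument. Anonymous (2027, Theorem 1) linearizes one update of practical Muon (Jordan et al., 2024), with momentum $\beta$ and decay per step $d$. That theorem shows that a real eigenvalue $\kappa$ of $\alpha\mathbf R\mathbf H$ is stable exactly when

$$-d<\kappa<U_{\beta,d}=\frac{(1+\beta)(2-d)}{(1-\beta)(1+2\beta)}.\tag{1}$$

The same work finds experimentally that one Jacobian does not determine growth during training. We ask when Equation 1 controls a product of Jacobians, what replaces it otherwise, and how fast perturbations can grow beyond it.

The mechanism is a delay. Stored momentum responds to a perturbation several updates late. If the eigenvectors of $\alpha\mathbf R\mathbf H$ turn in the meantime, the late response can enlarge the perturbation even though every mode is stable. We show that a slow rotation of a mode near the lower edge is the worst case.

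**Contributions.**

- **Exact edges along a trajectory.** Theorem 1 gives a necessary and sufficient interval for each drift and each rate above an explicit $\rho_0<1$. Equation 1 is the case of rate one and small drift, and Corollary 2 says exactly how small.
- **The worst growth rate.** Theorem 3 computes this rate for any interval, including intervals that extend beyond both edges. Symmetric $2\times2$ matrices are already the worst case.
- **Sharpness for practical Muon.** Past the new edge, five-step Muon has an unstable periodic trajectory on which every Jacobian is stable (Theorem 4). Proposition 5 shows that our bound for changing Hessians has the right order.

**Related work.** Exact thresholds for momentum are known for frozen operators (Anonymous, 2027; Lee & Lee, 2026; Li & Tan, 2026) and, in mean square, for independent random operators (Sharma et al., 2026). Control theory gives sufficient conditions for slowly varying gains (Freedman & Zames, 1968; Desoer, 1970). At unbounded drift, our interval reduces to the classical circle criterion (Zames, 1966). Our proofs use quadratic constraints (Megretski & Rantzer, 1997; Lessard et al., 2016) and rotating examples (Goujaud et al., 2023). The new result is the exact boundary at every finite drift. Appendix A gives a closer comparison.

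## 2 Practical Muon Along a Trajectory

Let $\mathbf G_t$ be the gradient of batch $t$ at the weight $\mathbf W_t$. With learning rate $\alpha>0$, Muon computes

$$\mathbf M_{t+1}=\beta\mathbf M_t+(1-\beta)\mathbf G_t,\quad \mathbf P_t=\beta^2\mathbf M_t+(1-\beta^2)\mathbf G_t,\quad \mathbf W_{t+1}=(1-d)\mathbf W_t-\alpha\Psi(\mathbf P_t).\tag{2}$$

The map $\Psi$ first divides the proposal $\mathbf P$ by $\|\mathbf P\|_{\rm F}+\delta$ (the additive rule) or by $\max\{\|\mathbf P\|_{\rm F},\epsilon_{\rm cl}\}$ (the clamp rule). It then applies $g=\phi^{\circ5}$ to the singular values, where $\phi(s)=3.4445s-4.7750s^3+2.0315s^5$, and multiplies by a positive shape factor. Unless stated otherwise,

$$0<\beta<1,\qquad 0\le d<1/(1+\beta).$$

Corollary 2 covers the remaining parameters allowed in Equation 1.

Write $\mathbf H_t$ for the batch Hessian and $\mathbf R_t={\rm D}\Psi(\mathbf P_t)$. The Jacobian $\mathbf A_t$ acts on a weight and momentum perturbation by

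$$\mathbf w_{t+1}=(1-d)\mathbf w_t-\alpha\mathbf R_t\big(\beta^2\mathbf m_t+(1-\beta^2)\mathbf H_t\mathbf w_t\big),\qquad \mathbf m_{t+1}=\beta\mathbf m_t+(1-\beta)\mathbf H_t\mathbf w_t.$$

Assume $\mathbf H_t$ is invertible, and choose invertible operators $\mathbf C_t$, which we call a *frame*. Set

$$\mathbf z_t=(\mathbf x_t,\mathbf n_t)=(\mathbf C_t\mathbf w_t,\ \mathbf C_t\mathbf H_t^{-1}\mathbf m_t),\qquad \mathbf K_t=\mathbf C_t(\alpha\mathbf R_t\mathbf H_t)\mathbf C_t^{-1}.$$

For positive definite curvature, the natural frame is $\mathbf H_t^{1/2}$. It makes $\mathbf K_t$ symmetric whenever $\mathbf R_t$ is self-adjoint. With scalars standing for multiples of $\mathbf I$, substitution gives

$$\mathbf z_{t+1}=\mathbf\Sigma_t\mathbf T(\mathbf K_t)\mathbf z_t,\qquad \mathbf T(\mathbf K)=\begin{pmatrix}1-d-(1-\beta^2)\mathbf K&-\beta^2\mathbf K\\1-\beta&\beta\end{pmatrix},\tag{3}$$

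where $\mathbf\Sigma_t={\rm diag}(\mathbf C_{t+1}\mathbf C_t^{-1},\ \mathbf C_{t+1}\mathbf H_{t+1}^{-1}\mathbf H_t\mathbf C_t^{-1})$. Put $\eta_t=\|\mathbf\Sigma_t-\mathbf I\|$. This number vanishes when the Hessian and frame are constant, although the batches and $\mathbf R_t$ may still change. A constant singular Hessian also gives Equation 3 with $\eta_t=0$, for perturbations of the form $\mathbf m_t=\mathbf H\mathbf C^{-1}\mathbf n_t$.

**Definition (Drift).** For $\ell<u$, let $c=(\ell+u)/2$, $r=(u-\ell)/2$, and

$$\mathbf D_t=r^2-(\mathbf K_t-c)^\top(\mathbf K_t-c).$$

We say that $\mathbf K_t$ *lies in* $(\ell,u)$ if $\mathbf D_t\succ0$. The *drift* of such a sequence, relative to this interval, is

$$\sup_t\ r\,\big\|\mathbf D_{t+1}^{-1/2}(\mathbf K_t-\mathbf K_{t+1}^\top)\mathbf D_t^{-1/2}\big\|.$$

For $0<\sigma\le\infty$, the class $\mathcal K(\ell,u,\sigma)$ contains all sequences, in any finite dimension, that lie in $(\ell,u)$ with drift at most $\sigma$.

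A symmetric $\mathbf K_t$ lies in $(\ell,u)$ exactly when its eigenvalues do. In that case, let $\mathbf\Lambda_t=(\mathbf K_t-\ell)(u-\mathbf K_t)^{-1}$ be the ratio of the distances to the two ends. Appendix B shows that the drift is at most $\sinh(\varepsilon/2)$ exactly when

$$e^{-\varepsilon}\mathbf\Lambda_t\preceq\mathbf\Lambda_{t+1}\preceq e^{\varepsilon}\mathbf\Lambda_t\quad\text{for all }t.\tag{4}$$

Muon's normalization generally makes $\mathbf R_t$ non-self-adjoint. The transpose in the definition counts this asymmetry as part of the drift.

## 3 Stability Along a Trajectory

We begin with the edges for a prescribed rate and then find the rate for a prescribed interval. The last two subsections treat actual Muon trajectories and changing Hessians.

### 3.1 Two Edges for Every Drift

Define

$$F(z)=(z-\beta)(z-1+d),\qquad N(z)=(1-\beta)\big((1+\beta)z-\beta\big),\qquad \kappa(z)=-F(z)/N(z).$$

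A frozen mode has multiplier $z$ when its eigenvalue is $\kappa(z)$. Fix a rate

$$\rho>\rho_0:=\frac{\beta\big(1+\sqrt{1-(1+\beta)d}\,\big)}{1+\beta},$$

and note that $\rho_0<1$. The frozen edges at this rate are $L_\rho=\kappa(\rho)$ and $U_\rho=\kappa(-\rho)$. In particular, $L_1=-d$ and $U_1=U_{\beta,d}$. Set

$$a=\frac{\beta(\rho-\beta d)}{\rho((1+\beta)\rho-\beta)},\quad b=\frac{\beta(\rho+\beta d)}{\rho((1+\beta)\rho+\beta)},\quad p=\frac{\rho^2(1-a)}{N(\rho)},\quad \sigma_\rho=\frac{(1-a)(1-b)}{a-b}.$$

Appendix B shows that $0<b<a<1$. The *upper edge at drift* $\sigma$ is the number $U_\rho(\sigma)$ given by

$$\boxed{\ \frac1{U_\rho(\sigma)-L_\rho}=\frac1{U_\rho-L_\rho}+\frac1p\max\Big\{0,\ \frac1{\sigma_\rho}-\frac1\sigma\Big\}.\ }\tag{5}$$

**Theorem 1 (Stability boundary along a trajectory).** *Let $\rho>\rho_0$, $0<\sigma\le\infty$, and $u>L_\rho$.*

*(a) If $u\le U_\rho(\sigma)$, there is a constant $\Gamma$, depending only on $\beta,d,\rho,\sigma,u$, such that every trajectory with $(\mathbf K_t)\in\mathcal K(L_\rho,u,\sigma)$ satisfies*

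$$\|\mathbf z_t\|\le\Gamma\rho^{\,t-s}\exp\Big(\Gamma\sum_{j=s}^{t-1}\eta_j\Big)\|\mathbf z_s\|,\qquad t\ge s.\tag{6}$$

*(b) If $u>U_\rho(\sigma)$, the class contains a periodic sequence of symmetric $2\times2$ matrices for which Equation 3, with $\eta_t=0$, has a solution of exponential rate strictly greater than $\rho$.*

Part (a) needs no uniform margin. Modes may come arbitrarily close to both edges while their eigenvectors keep moving.

**Corollary 2 (When the one-step edges remain valid).** *The products $\mathbf T(\mathbf K_{t-1})\cdots\mathbf T(\mathbf K_0)$ are bounded for every sequence in $\mathcal K(-d,U_{\beta,d},\sigma)$ if and only if*

$$\sigma\le\sigma_1=\frac{(1-\beta+\beta^2d)(1+\beta-\beta^2d)}{2\beta^2\big(1-(1+\beta)d\big)}.$$

*For the remaining parameters with $0\le\beta<1$ and $0\le d<2$, namely $\beta=0$ or $d\ge1/(1+\beta)$, Equation 6 holds on this class with $\rho=1$ and $\sigma=\infty$.*

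Theorem 1 recovers the stability of one Jacobian whose modes are real and satisfy Equation 1. Choose $\rho<1$ so that the modes lie in $(L_\rho,U_\rho)$. A scaled Jordan basis makes $\mathbf K$ as close to diagonal as we wish, so its drift is below $\sigma_\rho$. Part (a) then gives exponential decay.

For $d=0$ and $\rho=1$, Equation 5 becomes

$$\frac1{U_1(\sigma)}=\max\Big\{\frac1{U_{\beta,0}},\ \ \frac12+\frac{\beta^2}{1-\beta}-\frac1\sigma\Big\}.$$

Here $\beta^2/(1-\beta)$ is the mean age of the gradients in the proposal, and $1/\sigma$ is the time scale on which $\mathbf K_t$ changes. At $\beta=0.95$, the full interval tolerates a change of about 11% per update in Equation 4. The edge falls quickly beyond that point (Table 1).

Table 1: The upper edge for $\beta=0.95$, $d=0$, and $\rho=1$. Each drift is measured relative to the interval being tested.

| Drift $\sigma$ | $\le0.0540$ | $0.055$ | $0.06$ | $0.1$ | $\infty$ |
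|---|---|---|---|---|---|
| $U_1(\sigma)$ | $26.9$ | $2.72$ | $0.531$ | $0.117$ | $0.0539$ |

### 3.2 The Worst Growth Rate on Any Interval

Let $\varrho(\ell,u,\sigma)$ be the supremum of $\limsup_t\|\mathbf T(\mathbf K_{t-1})\cdots\mathbf T(\mathbf K_0)\|^{1/t}$ over $\mathcal K(\ell,u,\sigma)$. This supremum over matrix sequences of all dimensions reduces to a search over one complex number.

**Theorem 3 (Exact worst growth rate).** *For $\ell<u$ and $0<\sigma\le\infty$, define*

$$\mathcal Z=\Big\{z=|z|e^{i\omega}\ne0:\ N(z)\neq0,\ \ |\kappa(z)-c|^2+\frac{2r}\sigma\big|\sin\omega\ {\rm Im}\,\kappa(z)\big|<r^2\Big\}.$$

*Then*

$$\max\{\varrho(\ell,u,\sigma),\rho_0\}=\max\Big\{\sup_{z\in\mathcal Z}|z|,\ \rho_0\Big\}.$$

*For each $z\in\mathcal Z$, a uniformly rotating symmetric $2\times2$ matrix in the class has a solution of rate $|z|$.*

Since $\rho_0<1$, the formula is exact whenever exponential growth is possible. As $\sigma$ decreases, it confines $\kappa(z)$ to a neighborhood of the real interval. At $\sigma=\infty$, it allows the whole disk with diameter $(\ell,u)$. Rotating real modes thus act like frozen complex modes.

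### 3.3 Five-Step Muon Attains the Boundary

Muon's derivative is determined by its proposal, so it might conceivably avoid the sequences in Theorem 1(b). The next result rules this out.

**Theorem 4 (An unstable Muon trajectory with stable Jacobians).** *Let $\alpha>0$, $d>0$, and $U_1(\sigma)<u\le U_{\beta,d}$. Fix a proposal norm $\varpi$, with $\varpi>\epsilon_{\rm cl}$ for the clamp rule or $\varpi/\delta$ sufficiently large for the additive rule. There is a periodic sequence of quadratic batch losses on $4\times2$ matrices, with a common Hessian $\mathbf H\succ0$, and a periodic trajectory of Equation 2 such that:*

1. *Every proposal has Frobenius norm $\varpi$.*
2. *In the frame $\mathbf H^{1/2}$, the operators $\mathbf K_t$ are symmetric and form a sequence in $\mathcal K(-d,u,\sigma)$. In particular, every $\mathbf A_t$ has spectral radius below one.*
3. *The product of the Jacobians over one period has a real eigenvalue greater than one.*

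The construction uses the negative slope $g'(1/\sqrt2)$ to place a mode just inside the lower edge. The batches then turn that mode slowly.

### 3.4 What a Changing Hessian Costs

**Proposition 5 (Changing curvature).**

*(a) Suppose $\mathbf R_t=\mathbf R\succ0$ is constant and the $\mathbf H_t$ are arbitrary symmetric operators. Then Theorem 1 holds for $\mathbf K_t=\alpha\mathbf R^{1/2}\mathbf H_t\mathbf R^{1/2}$, in a fixed norm and without the factor involving $\eta_j$.*

*(b) Suppose $d<1-\beta$ and $u>-d$. There is a $\theta_0>0$ with the following property. For arbitrarily small $\omega>0$, there are periodic symmetric $2\times2$ matrices $\mathbf R_t$ and $\mathbf H_t\succ0$ such that, in the frame $\mathbf H_t^{1/2}$, every $\mathbf K_t$ lies in $(-d,u)$, the drift and $\sup_t\eta_t$ are $O(\omega)$, and a perturbation grows at rate at least $e^{\theta_0\omega}$.*

Part (a) with $\mathbf R=\mathbf I$ gives exact edges for Nesterov momentum under changing batch Hessians. Part (b) shows that, when both operators change, the exponent in Equation 6 cannot be made of smaller order than $\sum_j\eta_j$. Theorem 1 with $\rho<1$ still gives exponential decay if the long-run average of $\eta_j$ is below $\Gamma^{-1}\log(1/\rho)$.

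## 4 Conclusion

The two edges of one Muon update control products of Jacobians up to an exact drift threshold. Above it, Equation 5 gives the largest stable interval that starts at the lower edge, and five-step Muon shows that this interval cannot be enlarged.

These are worst-case results, and a particular trajectory may grow much more slowly. When the Hessian and the map derivative both change, we determine the order of the additional growth but not its best constant. We have not measured drift in trained networks.

## GUIDE TO THE APPENDIX

Appendix A discusses earlier results and the origin of our tools. Appendix B reduces the dynamics to one recurrence. Appendix C proves Theorem 1 and Corollary 2. Appendices D, E, and F prove Theorem 3, Theorem 4, and Proposition 5.

## A Related Work in Detail

**Frozen and Random Operators.** The modal polynomial $F+\kappa N$, its companion root, and its complex stability region appear in Anonymous (2027). We also use that paper's formula for Muon's derivative at an isotropic proposal. Lee & Lee (2026) treat general linear gradient filters on a frozen quadratic. Li & Tan (2026) give a local threshold for scalar Muon and a sufficient step size for global convergence. Sharma et al. (2026) give an exact mean-square criterion for Nesterov momentum with independent, identically distributed operators. Consecutive Muon derivatives share a momentum buffer, so they are generally dependent.

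**Time-Varying Gains.** Desoer (1970) proves stability under sufficiently slow variation, given a uniform spectral margin. Measuring the variation of a scalar gain on a logarithmic scale goes back to Freedman & Zames (1968) and related work surveyed by Narendra & Taylor (1973). Equation 4 is a matrix version of that idea, and Equation 11 plays the role of a discrete Popov multiplier. Those criteria are sufficient conditions. For Muon's momentum rule, our constraint also yields the necessary one.

**Rotating Examples.** Markus & Yamabe (1960) showed that rotating a stable matrix can cause instability. Planar cycles and spirals give lower bounds and exact rates for momentum on one strongly convex function (Goujaud et al., 2023; Pasechnyuk-Vilensky & Takáč, 2026; Pokutta & Stellato, 2026). We follow the same strategy of matching a quadratic certificate with a rotation. Their certificates use convex interpolation inequalities, which perturbations driven by changing derivatives need not satisfy.

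## B Reduction to One Recurrence

Let $\mathsf S$ be the forward shift and $\Delta=\mathsf S-1$. When $\eta_t=0$, the second row of Equation 3 says that $(1-\beta)\mathbf x_t=(\mathsf S-\beta)\mathbf n_t$. The first row is then equivalent to

$$F(\mathsf S)\mathbf n_t+\mathbf K_tN(\mathsf S)\mathbf n_t=0.\tag{7}$$

The norms of $\mathbf z_t$ and $(\mathbf n_t,\mathbf n_{t+1})$ are equivalent, with constants depending only on $\beta$.

The monic quadratic $F+\kappa(z)N$ has the root $z$. Its constant term shows that the other root is $\beta(z-\beta d)/((1+\beta)z-\beta)$. Applying this at $\pm\rho$ gives

$$(F+L_\rho N)(\rho z)=\rho^2(z-1)(z-a),\qquad (F+U_\rho N)(\rho z)=\rho^2(z+1)(z-b).\tag{8}$$

Since $\rho>\rho_0>\beta/(1+\beta)$, we have $N(\rho)>0$, $b>0$, and

$$1-a=\frac{(1+\beta)\rho^2-2\beta\rho+\beta^2d}{\rho((1+\beta)\rho-\beta)}>0,\qquad a-b=\frac{2\beta^2(1-(1+\beta)d)}{(1+\beta)^2\rho^2-\beta^2}>0.$$

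Subtracting the two identities in Equation 8 at $z=1$ gives

$$h:=U_\rho-L_\rho=\frac{2\rho^2(1-b)}{N(\rho)}=\frac{2p(1-b)}{1-a}>0.\tag{9}$$

**Proof of Equation 4.** For symmetric operators, the resolvent identity gives

$$\mathbf\Lambda_t-\mathbf\Lambda_{t+1}=2r(u-\mathbf K_{t+1})^{-1}(\mathbf K_t-\mathbf K_{t+1})(u-\mathbf K_t)^{-1}.$$

The drift at step $t$ is therefore $\frac12\|\mathbf X-\mathbf X^{-\top}\|$, where $\mathbf X=\mathbf\Lambda_{t+1}^{-1/2}\mathbf\Lambda_t^{1/2}$. This is at most $\sinh(\varepsilon/2)$ exactly when the singular values of $\mathbf X$ lie in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$, which is Equation 4. □

## C Proof of Theorem 1

Write $L=L_\rho$ and $U=U_\rho$. Part (a) follows from an explicit Lyapunov function. Part (b) follows from a second-order expansion for a slowly rotating matrix.

### C.1 The Inequality Supplied by the Drift

Assume first that $\eta_t=0$. Set $\boldsymbol\xi_t=\rho^{-t}\mathbf n_t$ and $\mathbf y_t=\rho^{-2}N(\rho\mathsf S)\boldsymbol\xi_t$. Equations 7 and 8 give

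$$\mathbf e_t:=(\mathbf K_t-L)\mathbf y_t=-(\mathsf S-1)(\mathsf S-a)\boldsymbol\xi_t,\qquad \mathbf f_t:=(U-\mathbf K_t)\mathbf y_t=(\mathsf S+1)(\mathsf S-b)\boldsymbol\xi_t.$$

Let $\tau=(U-u)/(u-L)$ and $\lambda=\min\{1/\sigma,1/\sigma_\rho\}$. By Equations 5 and 9, the hypothesis $u\le U_\rho(\sigma)$ gives $\tau\ge0$ and

$$a-b\le\lambda(1-a)(1-b)+\tfrac\tau2(1-a)^2.\tag{10}$$

Define

$$J_t=\langle\mathbf e_t,\mathbf f_t\rangle,\qquad X_t=\langle\mathbf e_t,\mathbf f_{t+1}\rangle-\langle\mathbf e_{t+1},\mathbf f_t\rangle.$$

We have $\mathbf f_t-\tau\mathbf e_t=\frac h{2r}(u-\mathbf K_t)\mathbf y_t$ and $\mathbf e_t+\mathbf f_t=h\mathbf y_t$. Hence

$$J_t-\tau\|\mathbf e_t\|^2=\frac h{2r}\langle\mathbf y_t,\mathbf D_t\mathbf y_t\rangle\ge0,\qquad X_t=h\langle\mathbf y_{t+1},(\mathbf K_t-\mathbf K_{t+1}^\top)\mathbf y_t\rangle.$$

The drift bound gives $|X_t|/\sigma\le\frac hr\|\mathbf D_t^{1/2}\mathbf y_t\|\,\|\mathbf D_{t+1}^{1/2}\mathbf y_{t+1}\|$. Apply the arithmetic–geometric mean inequality, then $\lambda\le1/\sigma$ and $\|\mathbf e_t\|^2+\|\mathbf e_{t+1}\|^2\ge\frac12\|\mathbf e_t+\mathbf e_{t+1}\|^2$. This yields

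$$0\le\lambda X_t+J_t+J_{t+1}-\tfrac\tau2\|\mathbf e_t+\mathbf e_{t+1}\|^2.\tag{11}$$

### C.2 An Explicit Lyapunov Function

Let $\mathbf B_t=\boldsymbol\xi_{t+2}-\boldsymbol\xi_t$ and

$$E_t=\langle(\mathsf S-a)\boldsymbol\xi_t,(\mathsf S-b)\boldsymbol\xi_t\rangle+\tfrac{a-b}2\big(\|\boldsymbol\xi_{t+1}\|^2-\|\boldsymbol\xi_t\|^2\big).$$

The next three identities hold for every sequence, as one checks by expanding the inner products:

$$J_t=\tfrac{a-b}2\|\mathbf B_t\|^2-\Delta E_t,\tag{12}$$

$$\langle(\mathsf S-a)\mathbf B_t,(\mathsf S-b)\mathbf B_t\rangle=\tfrac{(1-a)(1-b)}2\big(\|\mathbf B_t\|^2+\|\mathbf B_{t+1}\|^2\big)+\tfrac{a+b}2\|\Delta\mathbf B_t\|^2+\tfrac{1-ab}2\Delta\|\mathbf B_t\|^2,\tag{13}$$

$$\begin{aligned}E_t+E_{t+1}={}&\tfrac{1-b}{2(1-a)}\|(\mathsf S+1)(\mathsf S-a)\boldsymbol\xi_t\|^2+\tfrac{1+a}{2(1+b)}\|(\mathsf S-1)(\mathsf S-b)\boldsymbol\xi_t\|^2\\&-\tfrac{(1+ab)(a-b)}{2(1-a)(1+b)}\|\mathbf B_t\|^2.\end{aligned}\tag{14}$$

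Moreover, $\mathbf e_t+\mathbf e_{t+1}=-(\mathsf S-a)\mathbf B_t$ and $\Delta\mathbf f_t=(\mathsf S-b)\mathbf B_t$. Therefore

$$X_t=\langle\mathbf e_t+\mathbf e_{t+1},\Delta\mathbf f_t\rangle-\Delta J_t=-\langle(\mathsf S-a)\mathbf B_t,(\mathsf S-b)\mathbf B_t\rangle-\Delta J_t.\tag{15}$$

Define

$$V_t=\lambda J_t+E_t+E_{t+1}+\Big(\frac{\lambda(1-ab)}2+\frac{\tau(1-a^2)}4\Big)\|\mathbf B_t\|^2.$$

**The function does not increase.** Substitute Equations 12, 13, and 15 into Equation 11. For its last term, use Equation 13 with $b$ replaced by $a$. The result is

$$\Delta V_t\le\tfrac12\Big[a-b-\lambda(1-a)(1-b)-\tfrac\tau2(1-a)^2\Big]\big(\|\mathbf B_t\|^2+\|\mathbf B_{t+1}\|^2\big)-\tfrac{\lambda(a+b)+\tau a}2\|\Delta\mathbf B_t\|^2.$$

The right side is nonpositive by Equation 10.

**The function controls the state.** Insert Equation 14 into $V_t$. The coefficient of $\|\mathbf B_t\|^2$ becomes

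$$\frac{\lambda(1-ab)}2+\frac{\tau(1-a^2)}4-\frac{(1+ab)(a-b)}{2(1-a)(1+b)}\ \ge\ \frac{1-a}{1+b}\Big(\lambda b+\frac{\tau(a+b)}4\Big),$$

where we bounded $a-b$ by Equation 10. That equation also prevents $\lambda=\tau=0$, so the coefficient is positive.

The polynomials $(z+1)(z-a)$, $(z-1)(z-b)$, and $z^2-1$ are linearly independent, as evaluation at $z=\pm1$ shows. Since $J_t\ge0$, it follows that $V_t$ lies between two positive multiples of $\sum_{i=0}^2\|\boldsymbol\xi_{t+i}\|^2$. The multiples depend only on $a,b,\lambda,\tau$.

Finally, $\|\mathbf K_t\|\le|c|+r$, so Equation 7 bounds $\|\boldsymbol\xi_{t+2}\|$ by a fixed multiple of $\|\boldsymbol\xi_t\|+\|\boldsymbol\xi_{t+1}\|$. Thus $V_t\le V_s$ gives

$$\|\mathbf T(\mathbf K_{t-1})\cdots\mathbf T(\mathbf K_s)\|\le\Gamma_0\rho^{t-s},\tag{16}$$

with $\Gamma_0\ge1$ independent of the sequence and its dimension.

**Changing Hessians and frames.** In general, $\mathbf z_{j+1}=\mathbf T(\mathbf K_j)\mathbf z_j+(\mathbf\Sigma_j-\mathbf I)\mathbf T(\mathbf K_j)\mathbf z_j$. Variation of constants and Equation 16 give

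$$\rho^{-t}\|\mathbf z_t\|\le\Gamma_0\rho^{-s}\|\mathbf z_s\|+\Gamma_0^2\sum_{j=s}^{t-1}\eta_j\rho^{-j}\|\mathbf z_j\|.$$

The discrete Grönwall inequality proves part (a) with $\Gamma=\Gamma_0^2$. □

### C.3 A Slowly Rotating Mode

Equation 8 gives an expansion $\kappa(\rho e^s)=L-ps-qs^2+O(s^3)$ for some real $q$. Together with Equation 9, it also gives

$$\frac h{\kappa(\rho e^s)-L}-1=-\frac{e^s+1}{e^s-1}\cdot\frac{e^s-b}{e^s-a}=-\frac h{ps}+\frac h{p\sigma_\rho}+O(s).$$

Comparing constant terms yields

$$\frac q{p^2}=\frac1h+\frac1{p\sigma_\rho}.\tag{17}$$

**Lemma 6 (Drift and growth under slow rotation).** *Let $\mathbf K$ be symmetric with spectrum in $[L,u)$, and let $L$ be a simple eigenvalue with unit eigenvector $\mathbf v$. Let $\mathbf\Omega$ be skew-symmetric, with $\mathbf\Omega\mathbf v\ne0$ and $\mathbf K\mathbf\Omega\mathbf v=(L+k)\mathbf\Omega\mathbf v$. Let $\mathbf Y$ be symmetric, with $\langle\mathbf v,\mathbf Y\mathbf v\rangle=\gamma\|\mathbf\Omega\mathbf v\|^2$ and $\gamma>0$. For small $\omega>0$, the matrices*

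$$\mathbf K_t=e^{t\omega\mathbf\Omega}(\mathbf K+\omega^2\mathbf Y)e^{-t\omega\mathbf\Omega}$$

*lie in $(L,u)$. As $\omega\to0$, their drift tends to $\big[4\gamma\big(\frac1k-\frac1{u-L}\big)\big]^{-1/2}$. If $q>\gamma+p^2/k$, then for small $\omega$ Equation 7 has a nonzero solution $\mathbf n_t=\mu^te^{t\omega\mathbf\Omega}\mathbf n_0$ with real $\mu>\rho$.*

*Proof.* Put $j=\|\mathbf\Omega\mathbf v\|$ and $\mathbf O=e^{\omega\mathbf\Omega}$. Since $\mathbf\Omega\mathbf v\perp\mathbf v$, we have $0<k<2r=u-L$. The lowest eigenvalue of $\mathbf K_0$ is $L+\gamma j^2\omega^2+O(\omega^4)$, with unit eigenvector $\mathbf v_\omega\to\mathbf v$. The other eigenvalues stay inside the interval and away from its ends.

At every step, the drift equals $r\|\mathbf D_0^{-1/2}\mathbf X\mathbf D_0^{-1/2}\|$, where

$$\mathbf X=\mathbf O^\top\mathbf K_0-\mathbf K_0\mathbf O^\top=\omega(\mathbf K\mathbf\Omega-\mathbf\Omega\mathbf K)+O(\omega^2).$$

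Split $\mathbf D_0^{-1/2}\mathbf X\mathbf D_0^{-1/2}$ along $\mathbf v_\omega$ and its orthogonal complement. The first diagonal block is exactly zero, and the second is $O(\omega)$. The commutator $\mathbf K\mathbf\Omega-\mathbf\Omega\mathbf K$ is symmetric and sends $\mathbf v$ to $k\mathbf\Omega\mathbf v$. Also, $\mathbf D_0$ has eigenvalue $2r\gamma j^2\omega^2(1+o(1))$ on $\mathbf v_\omega$, and its limit has eigenvalue $k(2r-k)$ on $\mathbf\Omega\mathbf v$. Both off-diagonal blocks therefore have limiting norm $k/\sqrt{2r\gamma k(2r-k)}$. Multiplying by $r$ gives the stated limit.

Next set $\mathbf Z=\rho\exp(\theta\omega^2+\omega\mathbf\Omega)$ with $\theta$ real. For small $\omega$, $N(\mathbf Z)$ is invertible. Equation 7 has a nonzero solution $\mathbf Z^t\mathbf n_0$ exactly when the matrix

$$\mathbf K_0-\kappa(\mathbf Z)=\mathbf K-L+p\omega\mathbf\Omega+\omega^2(\mathbf Y+p\theta+q\mathbf\Omega^2)+O(\omega^3)$$

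is singular. Its block on $\mathbf v^\perp$ is invertible, and the scalar Schur complement is

$$\omega^2\big[p\theta-j^2(q-\gamma-p^2/k)\big]+O(\omega^3),$$

uniformly for bounded $\theta$. The bracket changes sign at a positive $\theta$. For small $\omega$, the intermediate value theorem gives an exact zero with $\theta>0$. Take $\mu=\rho e^{\theta\omega^2}$. □

### C.4 Proof of Part (b)

If $u>U$, take $\mathbf K_t=\kappa\mathbf I$ with $U<\kappa<u$. Then $(F+\kappa N)(-\rho)=(\kappa-U)N(-\rho)<0$, so one multiplier is below $-\rho$.

Otherwise $U_\rho(\sigma)<u\le U$, which forces $\sigma>\sigma_\rho$. Equations 5 and 17 give $\frac1{u-L}+\frac1{p\sigma}<\frac q{p^2}$. Choose $0<\sigma'<\sigma$ for which this inequality still holds, and set

$$\frac1k=\frac1{u-L}+\frac1{2p\sigma'},\qquad\gamma=\frac p{2\sigma'}.\tag{18}$$

The limiting drift in Lemma 6 is then $\sigma'$, and

$$\gamma+\frac{p^2}k=\frac{p^2}{u-L}+\frac p{\sigma'}<q.$$

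Apply the lemma with $\mathbf K={\rm diag}(L,L+k)$, $\mathbf Y=\gamma\mathbf I$, and $\mathbf\Omega=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Taking $2\pi/\omega$ to be a large integer makes the sequence periodic. □

### C.5 Proof of Corollary 2

The first claim is Theorem 1 with $\rho=1$ and $u=U_1$, because $U_1(\sigma)=U_1$ exactly when $\sigma\le\sigma_1$.

For the remaining parameters, Equation 8 still holds at $\rho=1$, with $a=\beta(1-\beta d)$ and $b=\beta(1+\beta d)/(1+2\beta)$. Now $-1<a\le b<1$. Since $J_t=\langle\mathbf y_t,\mathbf D_t\mathbf y_t\rangle\ge0$, Equation 12 shows that $E_t$ does not increase.

As a quadratic form in $(\boldsymbol\xi_t,\boldsymbol\xi_{t+1})$, $E_t$ has a positive coefficient of $\|\boldsymbol\xi_{t+1}\|^2$ and determinant $(1+a)(1-b)(b-a)/2$. It is therefore positive definite if $a<b$. If $a=b$, then $E_t=\|\boldsymbol\xi_{t+1}-a\boldsymbol\xi_t\|^2$, and $|a|<1$ gives $\|\boldsymbol\xi_t\|\le\|\boldsymbol\xi_s\|+\sqrt{E_s}/(1-|a|)$. Equation 16 follows in both cases, and the Grönwall argument gives Equation 6. □

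## D Proof of Theorem 3

### D.1 Every Point of $\mathcal Z$ Is Attained

Identify $\mathbb R^2$ with $\mathbb C$. Take $z=|z|e^{i\omega}\in\mathcal Z$ and $\kappa=\kappa(z)$. Write $\zeta=(\kappa-\ell)/(u-\kappa)=|\zeta|e^{i\theta}$. Since $|\kappa-c|<r$,

$$|\theta|<\frac\pi2,\qquad\tan\theta=\frac{2r\,{\rm Im}\,\kappa}{r^2-|\kappa-c|^2}.$$

The real-linear map $\mathbf\Lambda x=|\zeta|(x\sec\theta+ie^{i\theta}\bar x\tan\theta)$ is symmetric and sends $1$ to $\zeta$. Its eigenvalues are $l_\pm=|\zeta|(\sec\theta\pm\tan\theta)>0$. Hence $\mathbf K=(\ell+u\mathbf\Lambda)(1+\mathbf\Lambda)^{-1}$ is symmetric, has eigenvalues $\kappa_\pm\in(\ell,u)$, and sends $y=1+\zeta$ to $\ell+u\zeta=\kappa y$.

Let $\mathbf K_t=e^{it\omega}\mathbf Ke^{-it\omega}$. Then $\mathbf n_t=z^ty/N(z)$ solves Equation 7. Computing in an eigenbasis of $\mathbf K$ shows that the drift is

$$\frac{r\,|\kappa_+-\kappa_-|\,|\sin\omega|}{\sqrt{\prod_\pm(\kappa_\pm-\ell)(u-\kappa_\pm)}}=\frac{|l_+-l_-|}{2\sqrt{l_+l_-}}|\sin\omega|=|\tan\theta\sin\omega|<\sigma.$$

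Thus $\varrho(\ell,u,\sigma)\ge|z|$.

### D.2 No Sequence Grows Faster

Fix $\rho>\max\{\sup_{\mathcal Z}|z|,\rho_0\}$ with $\kappa(\rho)\notin\{\ell,u\}$. The last condition excludes finitely many values. Take any sequence in the class, and define $\boldsymbol\xi_t$, $\mathbf y_t$, and $X_t$ as in Appendix C.1. The drift bound gives

$$Q_t:=\tfrac12\langle\mathbf y_t,\mathbf D_t\mathbf y_t\rangle+\tfrac12\langle\mathbf y_{t+1},\mathbf D_{t+1}\mathbf y_{t+1}\rangle+\frac r{\sigma h}X_t\ge0.$$

Since $\mathbf K_t\mathbf y_t=-\rho^{-2}F(\rho\mathsf S)\boldsymbol\xi_t$, we can write $Q_t=\sum_{i,j=0}^3Q_{ij}\langle\boldsymbol\xi_{t+i},\boldsymbol\xi_{t+j}\rangle$ with constant real symmetric coefficients.

The *symbol* of such a form is its value on the planar sequence $\boldsymbol\xi_t=e^{it\omega}$. With $z=\rho e^{i\omega}$, the symbol of $Q_t$ is

$$\rho^{-4}|N(z)|^2\Big(r^2-|\kappa(z)-c|^2+\frac{2r}\sigma\sin\omega\ {\rm Im}\,\kappa(z)\Big).$$

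Equations 13 and 15 show that $X_t$ has a nonpositive symbol, so $\sin\omega\ {\rm Im}\,\kappa(z)\le0$. Because $z\notin\mathcal Z$, the symbol of $Q_t$ is nonpositive. It is nonzero at $\omega=0$.

By the Fejér–Riesz theorem, this symbol equals $-|\chi(e^{i\omega})|^2$ for a nonzero real polynomial $\chi$ of degree at most three with all roots in the closed unit disk. The form $Q_t+\|\chi(\mathsf S)\boldsymbol\xi_t\|^2$ has symbol zero, so its coefficients sum to zero along each diagonal. It therefore equals $\widetilde V_t-\widetilde V_{t+1}$, where $\widetilde V_t$ is a fixed quadratic form in $\boldsymbol\xi_t,\boldsymbol\xi_{t+1},\boldsymbol\xi_{t+2}$. Hence

$$\widetilde V_t-\widetilde V_{t+1}\ge\|\chi(\mathsf S)\boldsymbol\xi_t\|^2.\tag{19}$$

We claim that $\widetilde V_t\ge0$. Its value does not depend on the operators after time $t$, so we may redefine them by

$$\mathbf K_{j+1}-c=\vartheta(\mathbf K_j-c)^\top,\qquad j\ge t,\quad 0<\vartheta<1.$$

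Then $\mathbf D_j\succeq r^2-\|\mathbf K_t-c\|^2>0$ and $\|\mathbf K_j-\mathbf K_{j+1}^\top\|\le(1-\vartheta)r$. For $\vartheta$ close to one, the new sequence is in the class. It converges to $c\mathbf I$.

The polynomials $F$ and $N$ have no common root, so every nonzero root of $F+cN$ belongs to $\mathcal Z$. Thus $\mathbf T(c\mathbf I)$ has spectral radius below $\rho$. Along the new sequence, $\boldsymbol\xi_j\to0$ and $\widetilde V_j\to0$. Equation 19 now gives $\widetilde V_t\ge0$.

For the original sequence, it follows that $\|\chi(\mathsf S)\boldsymbol\xi_t\|^2\le\widetilde V_0$ for all $t$. Since $\chi$ has no root outside the closed unit disk, $\boldsymbol\xi_t$ grows at most polynomially. Hence $\varrho(\ell,u,\sigma)\le\rho$. Letting $\rho$ decrease completes the proof. □

## E Proof of Theorem 4

Take $\rho=1$, so $L=-d$, and choose $k$ and $\gamma$ by Equation 18. We realize the hypotheses of Lemma 6 with Muon's derivative and then construct the batches.

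### E.1 The Second Eigenvalue Is Positive

Here $1-a=1-\beta+\beta^2d$, so $p=(1-a)/(1-\beta)\ge1$. Expanding $\kappa(e^s)+d=-(e^s-1)(e^s-a)/N(e^s)$ gives

$$\frac qp=\frac12+\frac1{1-a}-(1+\beta)=\frac12+\frac{\beta^2(1-(1+\beta)d)}{1-a}.$$

Since $\beta^2d<1-a$, we have $dq/p<d/2+1-(1+\beta)d<1\le p$. The choice of $k$ gives $k>p^2/q>d$. Therefore $0<k-d<u$.

### E.2 The Proposal and the Hessian

For small $\varepsilon>0$, let $\mathbf U\in\mathbb R^{4\times2}$ have columns $(1,0,0,0)^\top$ and $(0,\cos\varepsilon,\sin\varepsilon,0)^\top$. Set $\mathbf P_0=\varpi\mathbf U/\sqrt2$. Its normalized singular values equal $1/\sqrt2$ under the clamp rule and approach this value as $\varpi/\delta\to\infty$ under the additive rule.

We use two facts from Anonymous (2027, Lemma 10 and Appendix C.4).

- The polynomial satisfies $g(1/\sqrt2)>0>g'(1/\sqrt2)$.
- At such a proposal, with normalized singular value $s$, the derivative of $\Psi$ is self-adjoint. Up to a common positive factor, its eigenvalue is $g'(s)$ on the matrices $\mathbf U\mathbf X$ with $\mathbf X$ symmetric and trace-free. On $\mathbf P_0$, it is $0$ for the clamp rule and $g'(s)\delta/(\varpi+\delta)$ for the additive rule. On the orthogonal complement of these directions, it is $g(s)/s$.

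Denote the corresponding eigenvalues of $\alpha\mathbf R_0$ by $-g_1$, $-g_0$, and $g_2$. They do not depend on $\varepsilon$, and they satisfy $0\le g_0<g_1$ and $g_2>0$.

Let $\mathbf H$ multiply entry $(1,1)$ by $h_1>0$, entries $(3,2)$ and $(4,2)$ by $(k-d)/g_2$, and all other entries by $\varepsilon$. Put $\mathbf K=\alpha\mathbf H^{1/2}\mathbf R_0\mathbf H^{1/2}$. Let $\mathbf\Omega$ generate the rotation of rows 3 and 4, and note that it commutes with $\mathbf H$. Writing $\mathbf E_{ij}$ for the matrix units, we have $\mathbf K\mathbf E_{42}=(k-d)\mathbf E_{42}$.

At $\varepsilon=0$, the operator $\mathbf K$ is diagonal. Its eigenvalues are $-h_1(g_0+g_1)/2$ on $\mathbf E_{11}$, $k-d$ on $\mathbf E_{32}$ and $\mathbf E_{42}$, and zero elsewhere. For small $\varepsilon$, the intermediate value theorem gives a value of $h_1$, tending to $2d/(g_0+g_1)$, for which the lowest eigenvalue is exactly $-d$. This eigenvalue is simple, and all others lie in $(-d,u)$. Its unit eigenvector can be chosen so that $\mathbf v\to\mathbf E_{11}$.

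The span of $\mathbf E_{11},\mathbf E_{22},\mathbf E_{32}$ is invariant under $\mathbf K$, so it contains $\mathbf v$. In these coordinates, the eigenvectors of $\alpha\mathbf R_0$ for $-g_0$, $-g_1$, and $g_2$ are

$$(1,\cos\varepsilon,\sin\varepsilon)/\sqrt2,\qquad(1,-\cos\varepsilon,-\sin\varepsilon)/\sqrt2,\qquad(0,-\sin\varepsilon,\cos\varepsilon).$$

Suppose $v_{32}=0$, and put $\mathbf w=\mathbf H^{1/2}\mathbf v$. Entry $(3,2)$ of $\mathbf K\mathbf v=-d\mathbf v$ would give

$$\sin\varepsilon\Big[\frac{g_1-g_0}2w_{11}-\Big(\frac{g_0+g_1}2+g_2\Big)w_{22}\cos\varepsilon\Big]=0.$$

This is impossible for small $\varepsilon>0$, because $w_{22}\to0$ while $w_{11}$ has a positive limit. Fix such an $\varepsilon$. Then $\mathbf\Omega\mathbf v=\pm v_{32}\mathbf E_{42}$ is a nonzero eigenvector with eigenvalue $L+k$.

Finally, multiply $\mathbf H$ by $1-\omega^2\gamma\|\mathbf\Omega\mathbf v\|^2/d$. This replaces $\mathbf K$ by $\mathbf K+\omega^2\mathbf Y$, where $\langle\mathbf v,\mathbf Y\mathbf v\rangle=\gamma\|\mathbf\Omega\mathbf v\|^2$. All hypotheses of Lemma 6 now hold.

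### E.3 The Batches and the Trajectory

Let $2\pi/\omega$ be a large integer and set $\mathbf P_t=e^{t\omega\mathbf\Omega}\mathbf P_0$. The recursions

$$\mathbf M_{t+1}=\frac{\beta\mathbf M_t+\mathbf P_t}{1+\beta},\qquad\mathbf W_{t+1}=(1-d)\mathbf W_t-\alpha\Psi(\mathbf P_t)$$

are contractions with periodic forcing, so they have periodic solutions. Define $\mathbf G_t=(\mathbf P_t-\beta^2\mathbf M_t)/(1-\beta^2)$ and

$$\mathcal L_t(\mathbf W)=\langle\mathbf G_t,\mathbf W-\mathbf W_t\rangle_{\rm F}+\tfrac12\langle\mathbf W-\mathbf W_t,\mathbf H(\mathbf W-\mathbf W_t)\rangle_{\rm F}.$$

Substitution shows that $(\mathbf W_t,\mathbf M_t)$ satisfies Equation 2 for these losses, with proposals $\mathbf P_t$.

The map $\Psi$ commutes with row rotations, so $\mathbf R_t=e^{t\omega\mathbf\Omega}\mathbf R_0e^{-t\omega\mathbf\Omega}$. Since $\mathbf H$ also commutes with them, $\mathbf K_t$ is the sequence in Lemma 6. Its drift tends to $\sigma'<\sigma$. Its eigenvalues satisfy Equation 1, so each Jacobian is stable. Over one period, the solution from Lemma 6 is multiplied by $\mu^{2\pi/\omega}>1$. □

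## F Proof of Proposition 5

**Part (a).** In the coordinates $\big(\mathbf R^{-1/2}\mathbf w,\ -\frac{\alpha\beta^2}{1-\beta}\mathbf R^{1/2}\mathbf m\big)$, the Jacobian is $\mathbf T(\mathbf K_t)^\top$. A product of these matrices is the transpose of the product for the reversed sequence. Reversal preserves the drift of a symmetric sequence, and a finite reversed sequence can be extended by repeating its last term. Equation 16 therefore applies. Reversing the periodic example in Theorem 1(b) proves sharpness.

**Part (b).** Let $\nu=\beta^2d/(1-\beta)<1$, and set

$$\mathbf H={\rm diag}(1,\tfrac12),\quad\mathbf\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad\mathbf Y=\begin{pmatrix}1&y\\y&1+y^2\end{pmatrix}\succ0,\quad\alpha\mathbf R=-d\mathbf H^{-1}+\omega\mathbf Y.$$

Obtain $\mathbf H_t$ and $\mathbf R_t$ by conjugating with $e^{t\omega\mathbf\Omega}$, where $2\pi/\omega$ is a large integer. Then $\mathbf K_0=-d+\omega\mathbf H^{1/2}\mathbf Y\mathbf H^{1/2}$ lies in $(-d,u)$. Both eigenvalues of $\mathbf D_t$ have order $\omega$, and $\mathbf K_{t+1}-\mathbf K_t=O(\omega^2)$. The drift is therefore $O(\omega)$, as is $\eta_t$.

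Put $\mathbf Z=e^{\omega(\theta+\mathbf\Omega)}$. Eliminating the momentum shows that a nonzero perturbation $(\mathbf Z^t\mathbf w_0,\mathbf Z^t\mathbf m_0)$ exists when

$$\mathbf Z-1+d+\alpha\mathbf R\,N(\mathbf Z)(\mathbf Z-\beta)^{-1}\mathbf H=\omega\big[(1+\nu)\theta+\mathbf\Omega+\nu\mathbf H^{-1}\mathbf\Omega\mathbf H+\mathbf Y\mathbf H\big]+O(\omega^2)$$

is singular. At $\theta=0$, the bracket has determinant

$$\tfrac12\big[1+(1-\nu)y+(2+\nu)(1+2\nu)\big].$$

Fix $y$ so that this number is negative. The determinant is then negative at some $\theta_0>0$ and positive at some $\theta_1>\theta_0$. For small $\omega$, the exact determinant has the same signs and so vanishes in $(\theta_0,\theta_1)$. The resulting perturbation grows at rate at least $e^{\theta_0\omega}$. □
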